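\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{model}{Model Assumptions}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Def}{\mathcal{R}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}

\title{Entropy Pursuit Attains Capacity up to a Universal Additive
Constant in Choice-Based Preference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how quickly noisy choice questions can reduce the posterior
entropy of a user's linear utility when alternatives may be drawn from
a continuum. If the noise channel has capacity $C$, then $K$ questions
reduce the expected entropy by at most $KC$. Pallone, Frazier and
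Henderson showed that the greedy policy, called entropy pursuit,
attains this bound under a condition on the channel. For general
channels, their bound on the shortfall grows linearly in $K$. We prove
that the total shortfall is less than $0.032$ bits, whatever the
horizon, channel, prior, dimension and number of alternatives. More
precisely, apart from an arbitrarily small optimization tolerance, it
is at most $\frac12e^{2/e}-1$ nats times the halfspace depth of the
prior. The bound allows the channel to change over time, and in that
generality its constant is sharp. For pairwise comparisons with two
possible responses, we show that entropy pursuit is exactly
Bayes-optimal even when capacity is out of reach, and we compute its
value and its worst-case shortfall. Finally, we show that exact
optimality can fail once a third response is allowed.
\end{abstract}

\section{Introduction}

A common way to learn what a person wants is to show her a few
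alternatives and ask her to pick one. Her answers are noisy and her
patience is limited, so each question should be chosen in light of the
earlier answers. One widely used rule is to ask the question with the
largest expected reduction in posterior entropy. The criterion goes
back to \citet{lindley}, and \citet{houlsby} apply it to preference
learning. Since the rule looks only one step ahead, one would like to
know how much it loses over a long sequence of questions.

When any subset of the parameter space can serve as a question, it
loses nothing. \citet{jedynak} show that the greedy rule then gains the
capacity of the noise channel at every step, and \citet{tsiligkaridis}
extend this to several respondents. The feedback codes of
\citet{horstein} and \citet{shayevitz} rest on the same ability to give
the channel input a prescribed distribution. Restrictions on the
questions remove this ability. \citet{canal2021} point out the
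obstruction for active logistic regression and respond by approximating
the capacity-achieving input, while \citet{canal2019} give bounds for
paired comparisons under logistic noise. For general families of tests,
\citet{chen} compare the greedy rule with the optimal one up to factors
that depend on the noise.

Our starting point is the work of \citet{pfh}, who study choices among
$m$ alternatives under a linear utility and call the greedy rule
\emph{entropy pursuit}. Suppose the channel has capacity $C$, attained
by an input distribution $u_*$. They show that $K$ questions reduce the
expected entropy by at most $KC$, with equality if $u_*$ can be
realized at every epoch. In that case entropy pursuit is optimal. When
the set of alternatives has non-empty interior and $u_*>0$, they show
that realizability is governed by the halfspace depth of the posterior,
and that it always holds if $\max u_*<1/2$ or $u_*=(1/2,1/2)$. For the
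remaining channels, they bound the shortfall of an optimal policy by a
sum of $K$ terms involving the posterior depths, and hence by
\begin{equation}\label{eq:old}
  c\,K\,(\max u_*-1/2+\epsilon)^2,
\end{equation}
where $c$ depends on the channel and $\epsilon>0$ is arbitrarily small.
This guarantee leaves a gap linear in $K$ already for pairwise
comparisons with unequal error probabilities.

We replace \eqref{eq:old} by an absolute constant. The reason this is
possible is that a greedy question which falls short of capacity must
reduce the expected depth of the posterior by a proportional amount,
and the depth starts at no more than $1/2$. The closest results we know
to this inequality concern a single use of a binary-input channel.
\citet{majani} show that the capacity-achieving probabilities lie in
$[1/e,1-1/e]$ and that the uniform input achieves at least $94\%$ of
capacity. \citet{shulman} show that the Z-channel is extremal, and that
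the uniform input loses at most about $0.011$ bits. Their work suggests
our extremal examples, but applying their bounds at each epoch again
gives a loss linear in $K$. Our contributions are as follows.

\begin{itemize}
\item In Section~\ref{sec:entropy}, we prove that the shortfall of
  entropy pursuit over any horizon is at most $\frac12e^{2/e}-1$ times
  the depth of the prior, which is less than $0.032$ bits
  (Theorem~\ref{thm:main}). There is no condition on the channel or on
  how ties are broken, and inexact maximization is allowed. The channel
  and the number of alternatives may vary with time.
\item In Section~\ref{sec:sharp}, we show that the constant in this
  theorem cannot be improved at any positive value of the prior depth.
\item In Section~\ref{sec:pairwise}, we solve the problem exactly for
  pairwise comparisons through any fixed $2\times2$ channel. Entropy
  pursuit is Bayes-optimal for every prior and horizon, and its value
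  is an explicit function of the prior depth. Its worst-case shortfall
  over all horizons equals the single-use constant of \citet{shulman}.
\item In Section~\ref{sec:third}, we give a channel with three
  responses for which every entropy pursuit policy is strictly
  suboptimal. Thus the optimality conclusion of \citet{pfh} does not
  extend to all channels.
\end{itemize}

\section{Problem Specification}\label{sec:spec}

We use the model of \citet{pfh}, except that the channel may depend on
the epoch. Alternatives are vectors in a set $\X\subseteq\R^d$, and the
user's preferences are described by a random vector
$\bm\theta\in\R^d$. A \emph{question} is a tuple
$X=(x^{(1)},\dots,x^{(m)})$ of $m\ge2$ distinct alternatives. Its true
answer is the index $z$ that maximizes $\bm\theta^Tx^{(z)}$, with ties
going to the smallest index. The \emph{cell} $A^{(z)}(X)$ is the set of
$\theta$ for which the true answer is $z$. A \emph{channel} is a family
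$f=(f^{(1)},\dots,f^{(m)})$ of probability densities with respect to a
$\sigma$-finite measure on a space of signals. Unlabeled integrals are
taken against this measure.

\begin{model}
Throughout the paper, we assume that
\begin{itemize}
\item $d\ge2$, and $\X$ has non-empty interior;
\item the prior $\mu_1$ of $\bm\theta$ has a Lebesgue density;
\item the question $X_k$ at epoch $k$ has $m_k$ alternatives, and given
  $\bm\theta$, $X_k$ and the past, the observed signal has density
  $f_k^{(z)}$, where $z$ is the true answer. The numbers $m_k$ and the
  channels $f_k$ are fixed in advance and known.
\end{itemize}
\end{model}

Let $\mathcal Y_k$ be the history of questions and signals before epoch
$k$, and let $\mu_k$ be the posterior given $\mathcal Y_k$. By Bayes'
rule, $\mu_k$ also has a density. A policy $\pi$ selects $X_k$ using
$\mathcal Y_k$ and independent randomness. The \emph{predictive
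distribution} $u_k(X)$ of a question is the point of the probability
simplex $\Delta^m$ with coordinates $\mu_k(A^{(z)}(X))$.

We use natural logarithms, and convert to bits only when quoting
numerical values. For $x\ge0$ and $r>0$, let
$D(x\|r)=x\ln(x/r)-x+r\ge0$, with $D(0\|0)=0$ and $D(x\|0)=\infty$ for
$x>0$. Then $\KL(p\|q)=\int D(p\|q)$. For $u\in\Delta^m$, define
\[
  q_u=\sum_zu^{(z)}f^{(z)},\qquad
  \varphi(u;f)=\sum_zu^{(z)}\KL(f^{(z)}\|q_u),\qquad
  C(f)=\max_{u\in\Delta^m}\varphi(u;f).
\]
We omit $f$ when it is clear from context. The function $\varphi$ is
the mutual information across the channel. It is continuous and
concave, and for every density $q$ it satisfies the standard identity
\begin{equation}\label{eq:golden}
  \sum_zu^{(z)}\KL(f^{(z)}\|q)=\varphi(u)+\KL(q_u\|q).
\end{equation}

A signal depends on $\bm\theta$ only through the true answer, so the
information gained about $\bm\theta$ at epoch $k$ is
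$\varphi(u_k(X_k);f_k)$ \citep[Section~3]{pfh}. We call its distance
from $C(f_k)$ the \emph{loss} of the question. The \emph{shortfall} of
a policy is
\begin{equation}\label{eq:shortfall}
  \Def_K^\pi=\sum_{k=1}^KC(f_k)-I^\pi(\bm\theta;\mathcal Y_{K+1})
  =\E^\pi\sum_{k=1}^K\bigl[C(f_k)-\varphi(u_k(X_k);f_k)\bigr]\ge0,
\end{equation}
where the second equality is the chain rule. If the prior has finite
differential entropy, then $I^\pi(\bm\theta;\mathcal Y_{K+1})$ is the
expected reduction in that entropy. A policy is \emph{Bayes-optimal} if
it minimizes $\Def_K^\pi$.

With three or more alternatives, a most informative question need not
exist. We therefore say that $\pi$ is an \emph{entropy pursuit policy
with tolerances} $\epsilon_k\ge0$ if, almost surely for each $k$,
\[
  \varphi(u_k(X_k);f_k)\ge\sup_X\varphi(u_k(X);f_k)-\epsilon_k .
\]
It is \emph{exact} if every $\epsilon_k$ is zero. Any positive
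tolerances can be met: $u_k(X)$ is continuous in $X$, so one can take
the first suitable question from a fixed countable dense list.

\section{Posterior Entropy}\label{sec:entropy}

We analyze the shortfall by tracking the halfspace depth of the origin
\citep{tukey}, which \citet{pfh} brought to this problem. It is defined
by
\[
  \delta(\mu)=\min_{\|v\|=1}\mu\{\theta:\theta^Tv\ge0\},
\]
and we write $\delta_k=\delta(\mu_k)$. All halfspaces in this paper
have the origin on their boundary. When $\mu$ has a density, the mass
above is continuous in $v$ by dominated convergence, and its values at
$v$ and $-v$ sum to one. Since the sphere is connected, the masses of
halfspaces fill out exactly the interval
$[\delta(\mu),1-\delta(\mu)]$. In particular, $\delta(\mu)\le1/2$.

\subsection{Attainable Predictive Distributions}

We first identify the best gain available from a single question. For
$s\in[0,1/2]$, let
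\[
  U_s=\{u\in\Delta^m:\max u\le1-s\},\qquad
  \ell(s)=C-\max_{u\in U_s}\varphi(u).
\]
The next lemma is essentially due to \citet[Section~3.3]{pfh}. We prove
the form that we need, since we reuse the construction later.

\begin{lemma}\label{lem:feasible}
Let $\mu$ have a density and depth $s$. The predictive distributions of
questions with $m$ alternatives form a dense subset of $U_s$, and they
form all of $U_s$ if $m=2$.
\end{lemma}

\begin{proof}
Every cell lies in a halfspace, so every predictive distribution lies
in $U_s$. Cells do not change when the alternatives are translated
together or scaled by a common positive factor. As $\X$ has an interior
point, we may therefore use arbitrary distinct vectors of $\R^d$. The
case $m=2$ now follows from the description of halfspace masses above.

Let $m\ge3$. We first note that any partition of the plane into $m$
sectors with angles in $(0,\pi)$ is, up to boundaries, the partition
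into cells of a question. Indeed, the unit vectors along the boundary
rays are the vertices of a convex polygon with the origin in its
interior. Write the line through its $z$th edge as
$\{\theta:\theta^Tx^{(z)}=1\}$. In the relative interior of this edge,
$\theta^Tx^{(i)}<1$ for every $i\ne z$. Hence $z$ is the true answer
throughout the open sector spanned by the edge.

The convex set $U_s$ has the uniform distribution in its interior
relative to $\Delta^m$. It thus suffices to realize each $u>0$ with
$\max u<1-s$ for which no sum of a non-empty proper subset of the
coordinates equals $s$ or $1/2$. Start with the coordinates as separate
groups, and merge the two lightest groups until three remain. Each
merger creates a mass of at most $1/2$, hence less than $1/2$. The
final masses therefore satisfy $1-s>w_1\ge w_2\ge w_3>0$ and
$w_3\ne s$.

Project $\mu$ onto a plane containing the normal of a halfspace of mass
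$s$, and let $\nu$ be the distribution of the polar angle. It has no
atoms, every half circle has mass at least $s$, and we may assume that
$\nu[0,\pi]=s$. The interval $(w_1,1-w_2)$ meets $[s,1-s]$, so there is
an $\eta\in[0,\pi]$ with
\[
  w_1<\nu[\eta,\eta+\pi]<1-w_2 .
\]
Consequently there are arcs $[\eta,\eta_+]$ and $[\eta_-,\eta]$, each
shorter than $\pi$, with masses $w_1$ and $w_2$. The remaining arc has
mass $w_3$. If $w_3<s$, it cannot contain a half circle. If $w_3>s$,
neither of the first two arcs fits inside $[0,\pi]$, so $\eta_-<0$ and
$\eta_+>\pi$. In both cases the remaining arc is shorter than $\pi$.
Subdividing the three arcs to undo the mergers gives sectors with
masses $u^{(1)},\dots,u^{(m)}$, which we realize using alternatives in
the chosen plane.
\end{proof}

Thus $\ell(s)$ is the infimum of the losses of questions at depth $s$,
and the infimum is attained for pairwise comparisons.

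\subsection{The Cost of a Constrained Input}

Next we bound $\ell(s)$. We do this one signal at a time, which calls
for some scalar notation. For $\alpha,\beta\ge0$ and $t\in[0,1]$, let
\[
  r_t=(1-t)\alpha+t\beta,\qquad
  J(t)=J_{\alpha,\beta}(t)=(1-t)\alpha\ln\alpha+t\beta\ln\beta-r_t\ln r_t .
\]
The function $J$ is concave, and for every $r>0$,
\begin{equation}\label{eq:affine}
  J(t)+D(r_t\|r)=(1-t)D(\alpha\|r)+tD(\beta\|r).
\end{equation}
For $\alpha\ne\beta$, put $M=(\alpha+\beta)/2$ and
$\tau=(\beta-\alpha)/(\beta+\alpha)$, so that $r_t=M(1-\tau(1-2t))$.
Differentiation gives
\begin{equation}\label{eq:Jprime}
  J'(t)=-(\beta-\alpha)\bigl[\psi(\tau)+\ln(1-\tau(1-2t))\bigr],
\end{equation}
where
\[
  \psi(\tau)=-\frac1{2\tau}\int_{-\tau}^{\tau}\ln(1+x)\,dx
  =\sum_{j\ge1}\frac{\tau^{2j}}{2j(2j+1)} .
\]
The series shows that
\begin{equation}\label{eq:psi}
  \tau^2/6\le\psi(\tau)\le b\tau^2,\qquad b=\psi(1)=1-\ln2<0.307 .
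\end{equation}
If $\beta\le\alpha$, then $J$ is non-decreasing on $[0,1/2]$. If
$\beta>\alpha$, then $J$ increases up to a unique maximizer $t_0$, and
\begin{equation}\label{eq:t0}
  0<1-2t_0=\frac{1-e^{-\psi(\tau)}}{\tau}\le\frac\tau2 .
\end{equation}
The two constants in our results are
\[
  \kappa_0=\frac2e-\ln2=0.04261\ldots,\qquad
  \kappa=e^{\kappa_0}-1=\frac12e^{2/e}-1=0.04353\ldots
\]

\begin{lemma}\label{lem:scalar}
For $\alpha,\beta\ge0$, $r>0$ and $0\le a\le s\le1/2$,
\begin{align}
  J(a)-J(s)&\le\kappa_0\,\bigl(r_s-2(1-s)\alpha\bigr)^+,\label{eq:sc1}\\
  J(a)-J(s)-D(r_s\|r)&\le\kappa\,\bigl(r-2(1-s)\alpha\bigr)^+.\label{eq:sc2}
\end{align}
\end{lemma}

\begin{proof}
Both left sides are non-positive unless $\beta>\alpha$ and $s>t_0$. We
may therefore assume $\beta>\alpha$, replace $a$ by $t_0$, and let $s$
range over $[t_0,1/2]$. Integrating \eqref{eq:Jprime} gives
\begin{equation}\label{eq:half}
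  J(t_0)-J(1/2)=M\bigl(\psi(\tau)-1+e^{-\psi(\tau)}\bigr)
  \le\kappa_0M\tau^2 .
\end{equation}
The inequality follows from \eqref{eq:psi}, because $x-1+e^{-x}$ is
increasing and convex on $[0,\infty)$, vanishes at $0$, and equals
$\kappa_0$ at $b$.

For \eqref{eq:sc1}, compare the convex function $J(t_0)-J(s)$ with the
affine function $\kappa_0(r_s-2(1-s)\alpha)=\kappa_0M(\tau-(1-2s))$.
The first is at most the second at $s=t_0$ by \eqref{eq:t0}, and at
$s=1/2$ by \eqref{eq:half}. The same then holds in between.

Inequality \eqref{eq:sc2} is homogeneous in $(\alpha,\beta,r)$, so take
$r=1$. Let
\[
  G(s)=J(t_0)-J(s)-D(r_s\|1),\qquad L(s)=1-\alpha-(1-2s)\alpha .
\]
We must show that $G\le\kappa L^+$. By \eqref{eq:affine}, $G$ is
affine, and clearly $G(t_0)\le0$. We are done if $G(1/2)\le0$, so
suppose that $G(1/2)>0$. It suffices to check $G\le\kappa L$ at the two
endpoints. By \eqref{eq:half} and Taylor's theorem, respectively,
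\begin{equation}\label{eq:two}
  0<G(1/2)\le\kappa_0M\tau^2-D(M\|1),\qquad
  D(M\|1)\ge\frac{((M-1)^+)^2}{2M}.
\end{equation}
Together these give $M-1\le\sqrt{2\kappa_0}\,M\tau\le M\tau/2$. Hence
$1-\alpha=1-M+M\tau\ge M\tau/2>0$, and \eqref{eq:t0} yields
$L(t_0)\ge(M-\alpha)\tau/2\ge0$. This settles the endpoint $t_0$.

For the other endpoint, consider the convex function
\[
  F(x)=\kappa_0\frac{((M-x)^+)^2}{M}-D(M\|1),\qquad 0\le x\le1 .
\]
Maximizing $\kappa_0M-D(M\|1)$ over $M$ shows that
$F(0)\le e^{\kappa_0}-1=\kappa$, and \eqref{eq:two} shows that
$F(1)\le0$. Since $\alpha\in[0,1]$ and $M-\alpha=M\tau$, we conclude
that $G(1/2)\le F(\alpha)\le\kappa(1-\alpha)=\kappa L(1/2)$.
\end{proof}

To pass from two inputs to $m$ inputs, we use a classical inequality
\citep[cf.][]{kemperman}. If $u_\circ$ maximizes $\varphi$ on $U_s$,
then
\begin{equation}\label{eq:pyth}
  \varphi(u)+\KL(q_u\|q_{u_\circ})\le\varphi(u_\circ)
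  \qquad\text{for all }u\in U_s .
\end{equation}
To verify it, let $v=(1-t)u_\circ+tu$ with $0<t<1$. By
\eqref{eq:golden},
\[
  \varphi(u_\circ)\ge\varphi(v)
  \ge(1-t)\varphi(u_\circ)+t\bigl[\varphi(u)+\KL(q_u\|q_v)\bigr].
\]
Rearrange, divide by $t$, and let $t\downarrow0$ using Fatou's lemma.

\begin{theorem}\label{thm:channel}
Suppose that $\ell(s)>0$. Let $u_*$ attain capacity, so that
$u_*\notin U_s$, and label the inputs so that $u_*^{(1)}>1-s$. If
$u_\circ$ maximizes $\varphi$ on $U_s$, then
\[
  \ell(s)\le\kappa\int\bigl(q_{u_\circ}-2(1-s)f^{(1)}\bigr)^+ .
\]
When $m=2$, the constant $\kappa$ may be replaced by $\kappa_0$.
\end{theorem}

\begin{proof}
Write $u_*=(1-a,aw)$ with $a<s$ and $w\in\Delta^{m-1}$, and set
$v_t=(1-t,tw)$. At each signal, take $\alpha=f^{(1)}$ and
$\beta=q_{v_1}$, so that $r_t=q_{v_t}$. Applying \eqref{eq:golden} to
$v_1$ with $q=q_{v_t}$ gives
\[
  \varphi(v_t)=\int J_{\alpha,\beta}(t)+t\,\varphi(v_1).
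\]
We have $v_s\in U_s$ because $s\le1/2$. By \eqref{eq:pyth} and
$(a-s)\varphi(v_1)\le0$,
\[
  \ell(s)\le\varphi(v_a)-\varphi(v_s)-\KL(q_{v_s}\|q_{u_\circ})
  \le\int\bigl[J_{\alpha,\beta}(a)-J_{\alpha,\beta}(s)
  -D(r_s\|q_{u_\circ})\bigr].
\]
The divergence is finite by \eqref{eq:pyth}, so $\alpha=\beta=0$ almost
everywhere on $\{q_{u_\circ}=0\}$. Elsewhere we apply \eqref{eq:sc2}
with $r=q_{u_\circ}$, which proves the bound.

If $m=2$, the concave function $t\mapsto\varphi(v_t)$ is strictly
decreasing on $[s,1]$, since $\varphi(v_a)>\varphi(v_s)$. Thus
$u_\circ=v_s$, and we can apply \eqref{eq:sc1} instead.
\end{proof}

The integral has a simple meaning. When the first answer has
probability $1-s$, it is the amount by which the signal lowers the
Bayes error of deciding whether the true answer is $1$.

\subsection{Entropy Reduction over an Arbitrary Horizon}

We now connect this decision problem to the depth. If capacity is out
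of reach, the first cell of a greedy question contains nearly as much
mass as a heaviest halfspace. A lower Bayes error for that cell then
forces a lower expected depth.

\begin{theorem}\label{thm:step}
Let $\mu$ have a density and depth $s$. Suppose that a question with
predictive distribution $u$ has loss at most $\ell(s)+\epsilon$, and
let $\bm\delta'$ be the depth of the posterior after its signal is
observed. Then
\[
  C-\varphi(u)\le\kappa\,(s-\E\bm\delta')+\epsilon+\sqrt\epsilon .
\]
When $m=2$, the constant $\kappa$ may be replaced by $\kappa_0$.
\end{theorem}

\begin{proof}
It suffices to prove $\ell(s)\le\kappa(s-\E\bm\delta')+\sqrt\epsilon$.
A halfspace of mass $s$ has expected posterior mass $s$, so
$\E\bm\delta'\le s$. We may thus assume that $\ell(s)>\sqrt\epsilon$,
and adopt the notation of Theorem~\ref{thm:channel}. By hypothesis,
$\varphi(u)\ge\varphi(u_\circ)-\epsilon$.

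We first show that $u$ resembles $u_\circ$ in two ways. Let
$\omega=1-s-u^{(1)}\ge0$ and
$t=\omega/(u_*^{(1)}-u^{(1)})\in[\omega,1)$. The distribution
$v=(1-t)u+tu_*$ has first coordinate $1-s$, so it lies in $U_s$. By
concavity,
\[
  \epsilon\ge\varphi(v)-\varphi(u)\ge t\,(C-\varphi(u))\ge\omega\,\ell(s),
\]
and hence $\omega\le\sqrt\epsilon$. Also, \eqref{eq:pyth} gives
$\KL(q_u\|q_{u_\circ})\le\epsilon$, so Pinsker's inequality yields
$\int(q_{u_\circ}-q_u)^+\le\sqrt{\epsilon/2}$.

Let $H$ be a halfspace containing the first cell, so that
$u^{(1)}\le\mu(H)\le1-s$. The joint density of the signal and the event
$\{\bm\theta\in H\}$ is $p=u^{(1)}f^{(1)}+p_0$, where $p_0\ge0$ and
$\int p_0\le\omega$. The posterior masses of $H$ and its complement are
$p/q_u$ and $1-p/q_u$, and both are at least $\bm\delta'$. Therefore
\[
  \E\bm\delta'\le\int\min\{p,q_u-p\}
  =1-\mu(H)-\int(q_u-2p)^+
  \le s+\omega-\int(q_u-2p)^+ .
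\]
At each signal,
\[
  \bigl(q_{u_\circ}-2(1-s)f^{(1)}\bigr)^+
  \le(q_u-2p)^++(q_{u_\circ}-q_u)^++2p_0 .
\]
Integrating and applying Theorem~\ref{thm:channel} gives
\[
  \ell(s)\le\kappa\bigl(s-\E\bm\delta'+3\omega+\sqrt{\epsilon/2}\bigr)
  \le\kappa(s-\E\bm\delta')+\sqrt\epsilon,
\]
since $4\kappa<1$. For $m=2$, the same proof works with $\kappa_0$.
\end{proof}

The decreases in depth telescope, and this gives our main result.

\begin{theorem}\label{thm:main}
Under the Model Assumptions, every entropy pursuit policy $\pi$ with
tolerances $\epsilon_k$ satisfies, for every $K$,
\[
  \Def_K^\pi\le\kappa\,\bigl(\delta_1-\E^\pi\delta_{K+1}\bigr)
  +\sum_{k=1}^K\bigl(\epsilon_k+\sqrt{\epsilon_k}\bigr).
\]
In particular, an exact entropy pursuit policy has
$\Def_K^\pi\le\kappa\delta_1\le\kappa/2$, which is less than $0.0315$
bits. If every $m_k$ equals $2$, then $\kappa$ may be replaced by
$\kappa_0$.
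\end{theorem}

\begin{proof}
By Lemma~\ref{lem:feasible}, the question $X_k$ meets the hypothesis of
Theorem~\ref{thm:step} for $\mu_k$, $f_k$ and $\epsilon_k$. Apply that
theorem conditionally on $\mathcal Y_k$ and $X_k$, take expectations,
and sum over $k$ using \eqref{eq:shortfall}.
\end{proof}

For example, take a fixed channel, a prior with finite differential
entropy $H(\bm\theta)$, and tolerances with
$\sum_k(\epsilon_k+\sqrt{\epsilon_k})\le10^{-4}$. Measured in bits, the
expected posterior entropy satisfies
\[
  H(\bm\theta)-KC\le\inf_{\pi'}H^{\pi'}(\bm\theta\mid\mathcal Y_{K+1})
  \le H^\pi(\bm\theta\mid\mathcal Y_{K+1})\le H(\bm\theta)-KC+0.032
\]
for all $K$ at once. The optimal rate of entropy reduction is therefore
$C$ for every channel, and looking ahead can gain at most $0.032$ bits
over entropy pursuit. Since the losses are non-negative, they are also
summable almost surely, so the gain per question converges to $C$ along
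almost every history.

\subsection{Sharpness of the Constant}\label{sec:sharp}

To show that $\kappa$ is the right constant, we alternate between two
channels. The first makes Theorem~\ref{thm:step} nearly tight at depth
$1/2$. The second restores that depth without lowering its expectation.

\begin{theorem}\label{thm:sharp}
For every $\delta\in(0,1/2]$ and $\kappa'<\kappa$, there are a prior on
$\R^2$ of depth $\delta$, a sequence of channels with finite signal
spaces, and an exact entropy pursuit policy $\pi$ such that
$\Def_K^\pi>\kappa'\delta$ for all large $K$.
\end{theorem}

\begin{proof}
Let $B$ be the unit disc centered at $(2,0)$. The prior spreads mass
$1-\delta$ uniformly on $B$ and mass $\delta$ uniformly on $-B$. A
halfplane containing a fraction $x$ of $B$ contains a fraction $1-x$ of
$-B$, so the depth is $\delta$.

We use questions whose first cell contains one whole disc and whose
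other cells, at least two in number, cut the other disc along rays.
Adding rays at angles $\pm\pi/4$ from the center of the first disc
makes every sector narrower than $\pi$. These questions thus exist by
the proof of Lemma~\ref{lem:feasible}. If the posterior is ever
supported on a single disc, exact entropy pursuit can be continued
forever. Indeed, on $B$ the alternatives $x^{(z)}=(-\sum_{i<z}t_i,\,z)$
cut the bounded ratio $\theta_2/\theta_1$ at any thresholds
$t_1\le\dots\le t_{m-1}$, so they realize all of $\Delta^m$. Their
negatives do the same on $-B$.

\medskip\noindent\textbf{Step 1: Click experiments.}
Let $A^{(1)}$ be one disc, and let $A^{(2)},A^{(3)},\dots$ be one or
more pieces of positive mass into which rays divide the other. Suppose
that $\theta\in A^{(z)}$ produces a \emph{click} with probability
$\rho_z$ and \emph{silence} otherwise, where $\rho_1=0$ and $\rho_z>0$
for $z\ge2$. A click confines the posterior to one disc. Let $\bar\rho$
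be the overall click probability, and let
$D_z=\kl(\rho_z\|\bar\rho)$, where $\kl$ is the divergence between
Bernoulli distributions.

Suppose that $D_z<D_1$ for all $z\ge2$. We can then turn the experiment
into a question with zero loss, without changing the probability or the
effect of silence. Cut each $A^{(z)}$ with $z\ge2$ into $n\ge2$ sectors
of equal mass, each a separate cell. Let a click from the $i$th sector
carry a mark that equals $i$ with probability $\lambda_z$, and is
otherwise uniform on $\{1,\dots,n\}$. Overall the mark is uniform, so
the divergence of this input from the signal distribution is $D_z$ plus
$\rho_z$ times the divergence of its mark from uniform. The latter runs
continuously from $0$ to $\ln n$ as $\lambda_z$ runs from $0$ to $1$.
For large $n$ we can thus make the divergence of every input equal to
$D_1$. By \eqref{eq:golden}, the capacity is then $D_1$, and the
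question attains it. We call this the \emph{marked} experiment. Its
channel depends only on the numbers $\rho_z$ and $\bar\rho$.

\medskip\noindent\textbf{Step 2: Reaching depth $1/2$.}
If $\delta<1/2$, put $t=1-2\delta$, and take $A^{(1)}=-B$, $A^{(2)}=B$
and $\rho_2=2t/(1+t)$. Then $\bar\rho=t$ and
\[
  D_1-D_2=\ln\frac{1+t}{1-t}-\rho_2\ln2\ge2t(1-\ln2)>0 .
\]
We use the marked experiment at the first epoch. Silence has
probability $2\delta$ and leaves a posterior that is invariant under
$\theta\mapsto-\theta$. If $\delta=1/2$, we skip this epoch.

\medskip\noindent\textbf{Step 3: A question with positive loss.}
Let $r=e^{-2/e}<1/2$, and let $\xi>0$ be small. Uniformly for
$x\in[0,1]$ and $r'\in(0,1]$,
\[
  \kl(\xi x\|\xi r')=\xi D(x\|r')+O(\xi^2).
\]
Since $D(0\|r)=r>r-1+2/e=D(1\|r)$, there is an $x\in(0,r)$ with
$\kl(\xi x\|\xi r)=\kl(\xi\|\xi r)$. Consider the channel with three
inputs and click probabilities $(0,\xi x,\xi)$. Because $x<2r<1$, there
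is a $u>0$ with $u^{(1)}=1/2$ and $\bar\rho=\xi r$. For this $u$ we
have $D_1>D_2=D_3$, so \eqref{eq:golden} gives, for all $v\in U_{1/2}$,
\[
  \varphi(v)\le\frac{D_1+D_3}2=\varphi(u)
  =\xi\Bigl(r-\frac12+\frac1e\Bigr)+O(\xi^2).
\]
For a symmetric posterior, we realize $u$ by taking $A^{(1)}=B$ and
cutting $-B$ in two. This is an exact entropy pursuit question. On the
other hand, $C\ge\varphi((1-1/e,0,1/e))=\xi/e+O(\xi^2)$. The loss is
therefore at least
\[
  \xi(1/2-r)-O(\xi^2)=\kappa r\xi-O(\xi^2).
\]

\medskip\noindent\textbf{Step 4: Restoring symmetry.}
After silence in Step~3, use the reflected pieces $-A^{(z)}$ with the
same click probabilities. Now $\bar\rho=\xi r/(1-\xi r)$, which changes
each $D_z$ by $O(\xi^2)$. Hence $D_1-D_z=\xi(1-2/e)+O(\xi^2)>0$ for
$z=2,3$, and we use the marked experiment. If the first silence
multiplied the density by $w(\theta)$, a second multiplies it by
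$w(-\theta)$, so the posterior is symmetric again. The two silences
together have probability $1-2\xi r$.

We repeat Steps~3 and~4 until a click occurs. Their channels do not
depend on the symmetric posterior, so the sequence of channels can be
fixed in advance. The expected number of visits to Step~3 is
$2\delta/(2\xi r)$. It follows that
$\lim_K\Def_K^\pi\ge\delta(\kappa-O(\xi))$, and a small enough $\xi$
proves the theorem.
\end{proof}

This example uses both the freedom to vary the channel and the freedom
to break ties. We next consider a basic class of fixed channels for
which a smaller constant holds.

\section{Pairwise Comparisons}\label{sec:pairwise}

In this section, $m=2$, the channel is fixed with
$f^{(1)}\ne f^{(2)}$ on a set of positive measure, and entropy pursuit
is exact. We write $\varphi(x)$ for the gain of a question whose second
cell has mass $x$. This function is strictly concave, and we label the
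inputs so that its maximizer $a$ lies in $(0,1/2]$. By
Lemma~\ref{lem:feasible}, entropy pursuit at depth $s$ selects
$x=\max\{s,a\}$, and
\[
  \ell(s)=C-\varphi(\max\{s,a\}).
\]
Thus $\ell$ is convex, vanishes on $[0,a]$, and is strictly increasing
on $[a,1/2]$.

\subsection{Bayes Optimality with Two Responses}

Suppose that there are two signals. Label them so that signal $2$ has
probability $\alpha$ under answer $1$ and probability $\beta>\alpha$
under answer $2$. Then $\varphi=J_{\alpha,\beta}+J_{1-\alpha,1-\beta}$.
For $s\in[0,1/2]$, and with $0^0=1$, define
\[
  w_j(s)=(1-s)(1-\alpha)^j+s(1-\beta)^j,\qquad
  T_j(s)=\frac{s(1-\beta)^j}{w_j(s)},\qquad
  V_K(s)=\sum_{j=0}^{K-1}w_j(s)\,\ell(T_j(s)).
\]
If a question with $x=s$ is asked $j$ times, then $w_j(s)$ is the
probability of receiving only signal $1$, and $T_j(s)$ is the posterior
mass of the second cell in that event.

\begin{theorem}\label{thm:exact}
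For every $2\times2$ channel, prior and horizon $K$, every policy $\pi$
satisfies $\Def_K^\pi\ge V_K(\delta_1)$. Every entropy pursuit policy
attains equality, and is therefore Bayes-optimal.
\end{theorem}

\begin{proof}
Each summand of $V_K$ is a perspective of $\ell$ composed with an
affine map, so $V_K$ is convex. It is non-negative, and it vanishes on
$[0,a]$ because $T_j(s)\le s$. Consequently $V_K$ is non-decreasing,
and $wV_K(c/w)$ is non-increasing in $w$ for fixed $c$. Direct
substitution gives
\begin{equation}\label{eq:recursion}
  V_K(s)=\ell(s)+w_1(s)\,V_{K-1}(T_1(s)).
\end{equation}
We prove both claims for all priors by induction on $K$, starting from
$V_0=0$. Let $s=\delta_1$.

For the lower bound we may assume $s>0$. Condition on the first
question, whose second cell has some mass $x\in[s,1-s]$. Its loss is at
least $\ell(s)$. Signal $1$ has probability
$w=(1-x)(1-\alpha)+x(1-\beta)\le w_1(s)$, and its likelihood is at
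least $1-\beta$ at every $\theta$. After this signal, every halfspace
therefore has mass at least $s(1-\beta)/w$. Discarding the losses that
follow signal $2$, we obtain
\[
  \Def_K^\pi\ge\ell(s)+w\,V_{K-1}\Bigl(\frac{s(1-\beta)}w\Bigr)
  \ge\ell(s)+w_1(s)\,V_{K-1}(T_1(s))=V_K(s).
\]

For the upper bound, we first locate $a$. Let $\tau$ and $t_0$ belong
to $J_{\alpha,\beta}$. Both summands of $\varphi$ increase on
$[0,t_0]$, so $a\ge t_0$. By \eqref{eq:t0},
\[
  1-2a\le\frac{\beta-\alpha}{2(\alpha+\beta)}
  \le\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha},
\]
which rearranges to $(1-a)^2\alpha\le a^2\beta$. Entropy pursuit
selects $x=\max\{s,a\}$. After signal $2$, the posterior odds of the
first cell are
\[
  \frac{(1-x)\alpha}{x\beta}\le\frac{(1-a)\alpha}{a\beta}\le\frac a{1-a}.
\]
This cell is a halfspace, so the depth is then at most $a$, and by
induction there is no further loss. After signal $1$, the second cell
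has mass $T_1(x)\le x$, so the depth is at most $T_1(x)$. If $s\le a$,
the total loss is thus zero. If $s>a$, it is at most the right side of
\eqref{eq:recursion}.
\end{proof}

In particular, the bound $KC$ is attainable if and only if
$\delta_1\le a$. For these channels, the realizability condition of
\citet{pfh} only has to be checked for the prior.

\subsection{The Worst Channel with Two Responses}

Let $\Lambda$ be the supremum of $C-\varphi(1/2)$ over all $2\times2$
channels. This is the largest loss from a single use of the uniform
input, which \citet{shulman} found to be about $0.011$ bits. We only
need the estimate $\Lambda>0.0075$ nats. It follows from the channel
$(\alpha,\beta)=(0,0.6)$, for which $\varphi(0.41)=0.28196\ldots$ and
$\varphi(1/2)=0.27435\ldots$ The next result says that a longer horizon
does not make the worst case any worse.

\begin{corollary}\label{cor:lambda}
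The supremum of the shortfall of entropy pursuit over all $2\times2$
channels, priors and horizons is $\Lambda$.
\end{corollary}

\begin{proof}
For a centered Gaussian prior, every first question has $x=1/2$, so the
supremum is at least $\Lambda$. By Theorem~\ref{thm:exact}, it remains
to prove $V_K(1/2)\le\Lambda$. Put
\[
  \rho=\frac{1-\beta}{1-\alpha},\qquad
  y_j=\frac{1-\rho^j}{1+\rho^j},\qquad \sigma=y_1 .
\]
Then $T_j(1/2)=(1-y_j)/2$ and $w_j(1/2)\le1/(1+y_j)$. If
$\sigma\ge1-2a$, only the term $j=0$ contributes, and
$V_K(1/2)=\ell(1/2)\le\Lambda$. Suppose from now on that $\sigma<1-2a$.

For $0\le y\le1-2a$, formula \eqref{eq:Jprime} gives
\[
  0\le-\varphi'\Bigl(\frac{1-y}2\Bigr)
  =(\beta-\alpha)\bigl[\psi(\tau)+\ln(1-\tau y)-\psi(\sigma)
  -\ln(1+\sigma y)\bigr].
\]
Hence, by \eqref{eq:psi},
\[
  0\le\psi(\tau)+\ln(1-\tau y)\le\tau^2(b-y-y^2/2)\le b-y-y^2/2 .
\]
Taking $y=\sigma$ shows that $\sigma\le b$. We also have
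$\psi(\sigma)\ge\sigma^2/6$, $\ln(1+\sigma y)\ge\sigma y-y^2/2$, and
$\beta-\alpha\le1-\rho=2\sigma/(1+\sigma)$. Set
$\gamma=0.307-\sigma/4$. Then $b-\sigma^2/6\le(1+\sigma)\gamma$ because
$\sigma\le b$, and we obtain
\[
  0\le-\varphi'\Bigl(\frac{1-y}2\Bigr)\le2\sigma(\gamma-y).
\]
It follows that $\sigma<1-2a\le\gamma$. Integration then gives
$\ell((1-y)/2)\le\frac\sigma2((\gamma-y)^+)^2$ for all $y\in[0,1]$.

If $j\ge2$ and $y_j\le\gamma$, then
\[
  y_j-y_{j-1}=\frac{\sigma(1-y_j^2)}{1-\sigma y_j}\ge\frac\sigma{1+y_j},
\]
since $(1-y^2)(1+y)\ge1$ on $[0,1/2]$. We can thus bound the terms with
$j\ge2$ by an integral, which gives
\[
  2V_K(1/2)\le\sigma\gamma^2+\sigma(\gamma-\sigma)^2
  +\int_\sigma^\gamma(\gamma-y)^2\,dy
  =\gamma^3\bigl[1-z(1-z+\tfrac23z^2)\bigr],
\]
where $z=1-\sigma/\gamma\ge0$. The quadratic in parentheses is at least
$5/8$. Using $\sigma=1.228-4\gamma$ and then maximizing over
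$\gamma>0$, we find
\[
  V_K(1/2)\le\frac{\gamma^2(3\gamma+5\sigma)}{16}
  =\frac{\gamma^2(6.14-17\gamma)}{16}
  \le\frac{4\cdot6.14^3}{16\cdot27\cdot17^2}<0.0075<\Lambda .\qedhere
\]
\end{proof}

\subsection{A Third Response}\label{sec:third}

Theorem~\ref{thm:exact} relies on the fact that any signal favoring the
lighter cell ends all further losses. A weakly informative third
signal, such as an abstention, breaks this argument. It also breaks the
conclusion.

\begin{theorem}\label{thm:counter}
There are a prior on $\R^2$ and a fixed channel with two inputs and
three signals for which no entropy pursuit policy is Bayes-optimal at
horizon $K=2$.
\end{theorem}

\begin{proof}
Take
\[
  f^{(1)}=\bigl(\tfrac12,\,0,\,\tfrac12\bigr),\qquad
  f^{(2)}=\bigl(\tfrac13-\xi,\,\tfrac16,\,\tfrac12+\xi\bigr).
\]
At $\xi=0$ we have $\varphi(x)=\frac12[h(x/3)-xh(1/3)]$, where $h$ is
the binary entropy, and the maximizer is $12/31<0.39$. The maximizer is
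unique, so it varies continuously with $\xi$. Fix $\xi>0$ small enough
that $a<0.39/N$, where $N=1+0.78\xi$.

Place discs of radius $1/10$ at the fifth roots of unity, numbered
$0,\dots,4$ in cyclic order. Every halfplane contains two adjacent
discs entirely, and each adjacent pair is separated from the other
three by a halfplane. The depth of any density on these discs is
therefore the smallest mass of an adjacent pair. For small $\zeta\ge0$,
let the prior be uniform within each disc, with masses
\[
  (0.195+\zeta,\ \ 0.195,\ \ 0.195,\ \ 0.195+\zeta,\ \ 0.22-2\zeta).
\]
Its depth is $0.39>a$. If $\zeta>0$, the pair $\{1,2\}$ is the only one
of mass $0.39$, so entropy pursuit must begin with this pair as its
second cell. We compare it with the policy that begins with $\{0,1\}$
instead and is greedy at the second epoch. For either policy, the
shortfall is the first loss plus $\E\,\ell(\delta_2)$, which is
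continuous in $\zeta$. It suffices to show that $\{0,1\}$ is strictly
better at $\zeta=0$.

At $\zeta=0$, the two questions have the same loss and the same signal
probabilities. Signal $1$ lowers the weight of the queried pair, which
remains lightest, so the two depths agree. Signal $2$ gives depth zero
in both cases. Signal $3$ multiplies the masses of the queried discs by
$1+2\xi$, after which all masses are divided by $N$. If $\{0,1\}$ was
queried, the pair $\{2,3\}$ now has mass $0.39/N$. If $\{1,2\}$ was
queried, every adjacent pair has mass strictly greater than $0.39/N$.
Since $\ell$ is strictly increasing beyond $a$, querying $\{0,1\}$ has
strictly smaller shortfall.
\end{proof}

\section{Conclusion}

The geometry of choice questions can prevent a learner from using the
noise channel at capacity. We have shown that, when alternatives come
from a continuum, the total cost of this restriction is less than
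$0.032$ bits, and that entropy pursuit achieves this guarantee without
knowing the horizon. The bound $\kappa\delta_1$ is sharp among entropy
pursuit policies when the channel may vary with time. For a fixed
$2\times2$ channel, entropy pursuit is exactly optimal and its worst
shortfall is $\Lambda$, while a third response can make it suboptimal.

We have not determined the best constant for fixed channels with larger
alphabets. Our results place it between $\Lambda$ and $\kappa/2$, or
between about $0.011$ and $0.031$ bits. The guarantees also concern
entropy alone. Questions confined to one plane can be nearly maximally
informative while revealing little about the other coordinates of
$\bm\theta$, so a bound on misclassification error would require a
further rule for choosing among them.

\begin{thebibliography}{99}

\bibitem[Canal et~al.(2019)]{canal2019}
G.~Canal, A.~Massimino, M.~Davenport, and C.~Rozell.
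Active embedding search via noisy paired comparisons.
In \emph{International Conference on Machine Learning}, 2019.
arXiv:1905.04363.

\bibitem[Canal et~al.(2021)]{canal2021}
G.~Canal, M.~Bloch, and C.~Rozell.
Feedback coding for active learning.
In \emph{International Conference on Artificial Intelligence and
Statistics}, 2021. arXiv:2103.00654.

\bibitem[Chen et~al.(2015)]{chen}
Y.~Chen, S.~H. Hassani, A.~Karbasi, and A.~Krause.
Sequential information maximization: When is greedy near-optimal?
In \emph{Conference on Learning Theory}, 2015.

\bibitem[Horstein(1963)]{horstein}
M.~Horstein.
Sequential transmission using noiseless feedback.
\emph{IEEE Transactions on Information Theory}, 9(3):136--143, 1963.

\bibitem[Houlsby et~al.(2011)]{houlsby}
N.~Houlsby, F.~Husz\'ar, Z.~Ghahramani, and M.~Lengyel.
Bayesian active learning for classification and preference learning.
arXiv:1112.5745, 2011.

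\bibitem[Jedynak et~al.(2012)]{jedynak}
B.~Jedynak, P.~I. Frazier, and R.~Sznitman.
Twenty questions with noise: Bayes optimal policies for entropy loss.
\emph{Journal of Applied Probability}, 49(1):114--136, 2012.

\bibitem[Kemperman(1974)]{kemperman}
J.~H.~B. Kemperman.
On the Shannon capacity of an arbitrary channel.
\emph{Indagationes Mathematicae (Proceedings)}, 77(2):101--115, 1974.

\bibitem[Lindley(1956)]{lindley}
D.~V. Lindley.
On a measure of the information provided by an experiment.
\emph{Annals of Mathematical Statistics}, 27(4):986--1005, 1956.

\bibitem[Majani and Rumsey(1991)]{majani}
E.~E. Majani and H.~Rumsey.
Two results on binary-input discrete memoryless channels.
In \emph{IEEE International Symposium on Information Theory}, 1991.

\bibitem[Pallone et~al.(2017)]{pfh}
S.~N. Pallone, P.~I. Frazier, and S.~G. Henderson.
Bayes-optimal entropy pursuit for active choice-based preference
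learning. arXiv:1702.07694, 2017.

\bibitem[Shayevitz and Feder(2011)]{shayevitz}
O.~Shayevitz and M.~Feder.
Optimal feedback communication via posterior matching.
\emph{IEEE Transactions on Information Theory}, 57(3):1186--1222, 2011.

\bibitem[Shulman and Feder(2004)]{shulman}
N.~Shulman and M.~Feder.
The uniform distribution as a universal prior.
\emph{IEEE Transactions on Information Theory}, 50(6):1356--1362, 2004.

\bibitem[Tsiligkaridis et~al.(2014)]{tsiligkaridis}
T.~Tsiligkaridis, B.~M. Sadler, and A.~O. Hero.
Collaborative 20 questions for target localization.
\emph{IEEE Transactions on Information Theory}, 60(4), 2014.
arXiv:1306.1922.

\bibitem[Tukey(1975)]{tukey}
J.~W. Tukey.
Mathematics and the picturing of data.
In \emph{Proceedings of the International Congress of Mathematicians},
volume~2, pages 523--531, 1975.

\end{thebibliography}
\end{document}
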